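# THE ATTAINABLE ACCURACY FOR NEARLY CONSISTENT EQUILIBRIUM, VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS ON BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Convergence theorems for common solutions of equilibrium, variational inequality and fixed point problems assume that a common solution exists. We ask what can be computed when some point solves the problems only up to an error $\mu$. For finitely many nonexpansive mappings of a bounded closed convex set $C$ into the surrounding Hilbert space, we determine, apart from boundary cases, which residuals can be guaranteed by a number of evaluations fixed in advance. For two or more mappings with equal tolerances the threshold is $\sqrt{2\chi\mu+\mu^2}$, where $\chi$ is the Hausdorff measure of noncompactness of $C$. For the three problems above, with suitably normalized residuals, it lies within $2\mu$ of this number. For one mapping it is determined by the caps of $C$. On the unit ball of $\mathbf R^d$, for a fixed number $m\ge2$ of mappings and $\mu<\varepsilon<\theta=\sqrt{2\mu+\mu^2}$, reaching the residual $\varepsilon$ costs between $(\theta/\varepsilon)^{d+o(d)}$ and $(\theta/(\varepsilon-\mu))^{d+o(d)}$ evaluations.

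AMS Mathematics Subject Classification : 47H09; 47H08; 47J25; 65Y20.

Key words and phrases : Nonexpansive nonself-mapping; variational inequality; equilibrium problem; measure of noncompactness; oracle complexity

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point mapping onto $C$. A mapping $S:C\to H$ is nonexpansive when
$$\|Sx-Sy\|\le\|x-y\|,\qquad x,y\in C,$$
and $F(S)$ is its fixed point set. For $\alpha>0$, a mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone when
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
The set $VI(C,A)$ consists of the $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. For $F:C\times C\to\mathbf R$, the set $EP(F)$ consists of the $x\in C$ with $F(x,y)\ge0$ for all $y\in C$.

Iiduka and Takahashi [8] approximated points of $F(S)\cap VI(C,A)$, and Takahashi and Takahashi [20] approximated points of $F(S)\cap EP(F)$. For $\Omega=F(S)\cap VI(C,A)\cap EP(F)$, Shang and Su [19] studied the scheme
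$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_C(u_n-\lambda_nAu_n).\end{cases}\tag{1.1}$$
Here $f$ is a contraction of $H$, and the nonnegative weights satisfy
$$\alpha_n+\beta_n+\gamma_n=1,\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1.\tag{1.2}$$
Under standard conditions on $F$, $\lambda_n$ and $r_n$, they obtained strong convergence to a point of $\Omega$, provided that $\Omega\ne\emptyset$.

Their theorem puts no boundary condition on $S:C\to H$, and only the hypothesis $\Omega\neq\emptyset$ connects the three problems. This hypothesis is unstable. Adding an arbitrarily short constant vector to $S$ can destroy it, even when $A=0$, $F=0$ and $C$ is bounded. What survives such a perturbation is a point that solves each problem up to a small error $\mu$. This suggests the following question.

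*If such a point exists, how accurate a common solution can be found?*

For one nonexpansive mapping of $H$ into itself, no accuracy is lost. If it has a fixed point, Halpern's iteration has residual $O(1/n)$ (Lieder [11]), and this is optimal (Park and Ryu [14]). If it has none, iteration still reveals its minimal displacement (Pazy [16], Park and Ryu [15]). For two mappings with an exact common fixed point, Leuştean and Pinto [10] obtained residuals of order $n^{-1/2}$. Bauschke and Moursi [1] estimated the minimal displacement of compositions and averages, which does not control the separate residuals. For nonself-mappings, theorems in the tradition of Fan [4] give a point with $x=P_CSx$, but this point need not minimize $\|x-Sx\|$. We know of no earlier answer to the question for several mappings or for a nonself-mapping.

In this paper we answer it for every bounded $C$ and for methods with a prescribed number of evaluations. Theorem 3.1 describes, up to its boundary, the set of residual vectors that can be guaranteed for $m$ nonexpansive mappings. Every obstruction involves at most two of the mappings. Theorem 3.3 treats Euclidean balls, where improving on the threshold by a factor $K$ has an exponential cost whose base tends to $K$ as $\mu\to0$. Section 4 treats the three problems of [19]. It also shows that, for one mapping on an infinite-dimensional ball, the limit of (1.1) attains the threshold, which is of order $\mu^{2/3}$ as $\mu\to0$.

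Several ingredients are classical. The lower bounds hide a local modification from the method, as in Nemirovsky and Yudin [13]; exponential lower bounds for Lipschitz constants above one go back to [6]. Our modulus of caps is a uniform variant of the moduli of nearly uniform convexity [5,7,18]. The algorithm of Theorem 3.3 uses Minty's parametrization [12], much as Dudley [3] used the nearest point mapping to approximate convex sets.

## 2. Preliminaries

From now on $C$ is bounded and $D$ is its diameter. We write $B(c,\rho)$ for a closed ball and $a_+=\max\{a,0\}$.

The Hausdorff measure of noncompactness $\chi=\chi(C)$ is the infimum of the $h>0$ such that finitely many balls of radius $h$, centered in $H$, cover $C$. For a unit vector $\nu$ and $t>0$, the set
$$C(\nu,t)=\{x\in C:\langle x,\nu\rangle\ge\sup_{y\in C}\langle y,\nu\rangle-t\}$$
is a *cap of depth $t$*. Let $\chi_C(t)$ be the infimum of the $h>0$ for which there is an integer $k$ such that every cap of depth $t$ is covered by $k$ balls of radius $h$. The function $\chi_C$ is nondecreasing and equals $\chi$ for $t>D$.

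For $c\in C$ put $\operatorname{dep}(c)=\operatorname{dist}(c,H\setminus C)$, so that $B(c,\operatorname{dep}(c))\subset C$. Separating a nearby exterior point from $C$ gives, for each $\eta>0$, a unit vector $\nu$ with
$$\sup_{x\in C}\langle x-c,\nu\rangle<\operatorname{dep}(c)+\eta.\tag{2.1}$$
Also, for any unit vector $\nu$ and $\eta>0$,
$$\|z-c\|\le\rho,\quad\langle z-c,\nu\rangle\ge\eta\quad\Longrightarrow\quad\|z-c-\eta\nu\|^2\le\rho^2-\eta^2.\tag{2.2}$$

For $\mu,h\ge0$ and $t\in\mathbf R$ define
$$\phi_\mu(t,h)=\sqrt{t^2+2\mu\sqrt{t^2+h^2}+\mu^2},\qquad\psi_\mu(t,h)=\phi_\mu(t,h)-t,$$
and put
$$\Theta_C(\mu)=\sup_{t>0}\psi_\mu(t,\chi_C(t)).$$

A *system* is an $m$-tuple of nonexpansive mappings $S_i:C\to H$. For $\boldsymbol\mu=(\mu_1,\dots,\mu_m)\in[0,\infty)^m$, a *$\boldsymbol\mu$-solution* is a point $z\in C$ with $\|z-S_iz\|\le\mu_i$ for all $i$. A system that has one is *$\boldsymbol\mu$-consistent*.

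Fix $\boldsymbol\mu$ and a target $\boldsymbol\varepsilon\in(0,\infty)^m$. A *method with $N$ evaluations* chooses $N$ points of $C$ in succession and learns the values of all the $S_i$ at each. Its choices may depend in any way on $C$, $\boldsymbol\mu$, $\boldsymbol\varepsilon$ and the earlier values. A randomized method may also depend, measurably, on a random seed. The method *succeeds* if one of its points is an $\boldsymbol\varepsilon$-solution.

We call $\boldsymbol\varepsilon$ *attainable* if, for some $N$, a deterministic method succeeds on every $\boldsymbol\mu$-consistent system. We call it *out of reach* if, for every $N$ and every randomized method, the infimum of the success probability over these systems is zero. It matters that $N$ is independent of the system: for separable $C$, a search through a dense sequence eventually succeeds whenever all $\varepsilon_i>\mu_i$.

Bifunctions are subject to the conditions of [19]. Thus $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$, and $F$ is upper hemicontinuous in its first variable and convex and lower semicontinuous in its second. For $r>0$ and $x\in H$ there is then a unique $T_rx\in C$ with
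$$F(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0,\qquad y\in C.$$
The mapping $2T_r-I$ is nonexpansive, and its fixed point set is $EP(F)$; see [2].

The first four lemmas are known.

**Lemma 2.1** [21]. *A nonexpansive mapping of a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2** [11]. *Let $T$ be a nonexpansive self-mapping of a closed convex set of diameter at most $D$, let $x_0$ belong to this set, and put $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$. Then $\|x_n-Tx_n\|\le2D/(n+1)$.*

**Lemma 2.3** [9]. *Let $\Delta=\{p\in[0,1]^m:\sum p_i=1\}$, and let $\Delta_1,\dots,\Delta_m\subset\Delta$ be closed. If each $p\in\Delta$ lies in some $\Delta_i$ with $p_i>0$, then $\bigcap_i\Delta_i\neq\emptyset$.*

**Lemma 2.4** [17]. *For fixed $q\in(0,1)$, the unit ball of $\mathbf R^k$ is covered by $q^{-k}e^{o(k)}$ balls of radius $q$.*

**Lemma 2.5.** *The function $\psi_\mu$ is continuous, nonincreasing and $2$-Lipschitz in $t$, and nondecreasing in $h$. Moreover, for $\eta\ge0$,*
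$$\psi_\mu(t,0)=|t|-t+\mu,\qquad\psi_\mu(t,h+\eta)\le\psi_\mu(t,h)+\sqrt{2\mu\eta}.$$

*Proof.* If $\mu h=0$, then $\phi_\mu=|t|+\mu$. Otherwise put $\delta=\sqrt{t^2+h^2}$. Then $\phi_\mu^2=(\delta+\mu)^2-h^2\ge t^2(\delta+\mu)^2/\delta^2$, and hence
$$|\partial_t\phi_\mu|=\frac{|t|(\delta+\mu)}{\delta\phi_\mu}\le1.$$
The last assertion follows from $\phi_\mu(t,h+\eta)^2\le\phi_\mu(t,h)^2+2\mu\eta$. □

**Lemma 2.6.** *Let $h'>0$.*

(i) *If $h'<\chi_C(t)$, then for each $M$ there are a unit vector $\nu$, points $z_1,\dots,z_M\in C(\nu,t)$ and orthonormal vectors $e_1,\dots,e_M\perp\nu$ with $\langle z_l,e_l\rangle>h'$.*

(ii) *If $h'<\chi$, then for each unit vector $\nu$ there are infinite sequences of points $z_l\in C$ and orthonormal vectors $e_l\perp\nu$ with $\langle z_l,e_l\rangle>h'$.*

(iii) *If $h'<\chi$, then there are $h\ge h'$, points $c,z_l\in C$ and an orthonormal sequence $\{e_l\}$ with $z_l-c-he_l\to0$.*

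*Proof.* (i) Let $C\subset B(0,R)$ and $h'<h''<\chi_C(t)$. Choose $k$ so that $k$ balls of radius $h''-h'$ cover a ball of radius $R$ in $\mathbf R^M$. Some cap $C(\nu,t)$ is not covered by $k$ balls of radius $h''$. It therefore does not lie within distance $h'$ of any subspace of dimension at most $M$. Choose $z_l$ in this cap at distance greater than $h'$ from $\operatorname{span}\{\nu,z_1,\dots,z_{l-1}\}$, and apply the Gram–Schmidt process.

(ii) The same argument applies to $C$ itself, for subspaces of every finite dimension.

(iii) Take the points of (ii). Along a subsequence, $z_l\rightharpoonup c\in C$ and $\|z_l-c\|\to h$. Since $\langle c,e_l\rangle\to0$, we have $h\ge h'$. The Gram–Schmidt process applied to a sufficiently sparse subsequence of $\{z_l-c\}$ gives the required vectors. □

We shall combine this lemma with Bessel's inequality. Let $C\subset B(0,R)$, let the $e_l$ be orthonormal, and let $\langle z_l,e_l\rangle>h'>h$. Then each $x\in C$ satisfies
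$$\langle z_l-x,e_l\rangle\ge h\quad\text{for all but at most }R^2/(h'-h)^2\text{ indices }l.\tag{2.3}$$

**Lemma 2.7.** *Let $G$ be a system without an $\boldsymbol\varepsilon$-solution. Let $S^1,\dots,S^M$ be systems such that, at each point of $C$, at most $K$ of them differ from $G$. Then a randomized method with $N$ evaluations succeeds on some $S^l$ with probability at most $NK/M$.*

*Proof.* Fix the seed and run the method on $G$. All but at most $NK$ of the $S^l$ agree with $G$ at the chosen points. On these systems the method has the same run and fails. Now average over the seed. □

For a unit vector $\nu$, $\ell\in\mathbf R$ and $g\ge0$, define
$$G_{\nu,\ell,g}\,x=x+\big(g-2(\langle x,\nu\rangle-\ell)_+\big)_+\nu.$$
This mapping changes only the $\nu$-coordinate, on which it acts with slopes $\pm1$, so it is nonexpansive. It moves every point with $\langle x,\nu\rangle\le\ell$ by exactly $g$.

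**Lemma 2.8.** *Let $\nu,e$ be orthonormal, $z\in H$, $h>0$, $t=\ell-\langle z,\nu\rangle$ and $0\le g\le\psi_\mu(t,h)$. Then there is a nonexpansive $S:H\to H$ with $\|z-Sz\|\le\mu$ that agrees with $G=G_{\nu,\ell,g}$ on $\{x:\langle z-x,e\rangle\ge h\}$.*

*Proof.* Translate so that $z=0$ and $\ell=t$. If $g\le-2t$, then $G0=0$ and we take $S=G$.

Otherwise $t+g\ge|t|$. Put $\delta=\sqrt{t^2+h^2}$ and $y=(t+g)\nu-he$. The hypothesis on $g$ gives $\delta\le\|y\|\le\delta+\mu$. Write
$$w=(1-\delta/\|y\|)\,y=a\nu-be.$$
Then $\|w\|\le\mu$, $0\le a\le t+g$ and $0\le b\le h$. From $\|y-w\|=\delta$ we get
$$(t+g-a)^2-t^2=2bh-b^2\ge0.$$
Hence $g-a\ge0$ and $2t+g-a\ge0$.

Let $\langle x,e\rangle\le-h$, and write $\xi=\langle x,\nu\rangle$ and $Gx=x+\gamma\nu$. Then
$$\begin{aligned}\|Gx-w\|^2-\|x\|^2&=(\gamma-a)(2\xi+\gamma-a)+2b\langle x,e\rangle+b^2\\&\le(\gamma-a)(2\xi+\gamma-a)-(g-a)(2t+g-a).\end{aligned}$$
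The last expression is nonpositive in each of three cases. If $\xi\le t$, then $\gamma=g$. If $t\le\xi\le t+g/2$, then $2\xi+\gamma=2t+g$ and $\gamma\le g$. If $\xi\ge t+g/2$, then $\gamma=0$ and $2\xi-a\ge0$.

Thus $G$ on the half-space, together with $0\mapsto w$, is nonexpansive. Apply Lemma 2.1. □

The last lemma uses staggered grids, a device familiar from Kolmogorov's superposition theorem.

**Lemma 2.9.** *Fix $m$ and $q\in(0,1)$. There is a family $\mathcal E_d$ of at most $q^{-d}e^{o(d)}$ subspaces of $\mathbf R^d$, each of dimension $O(\sqrt d)$, with the following property. For every continuous $\xi:\Delta\to\mathbf R^d$ and every $\eta>0$, there is a continuous $U:\Delta\to\bigcup_{E\in\mathcal E_d}E$ such that*
$$\|U(p)-\xi(p)\|\le q\|\xi(p)\|+\eta,\qquad p\in\Delta.$$

*Proof.* Split the coordinates into $L=\lfloor\sqrt d\rfloor$ blocks whose sizes differ by at most one. In a block of size $k$, Lemma 2.4 gives $q^{-k}e^{o(k)}$ lines through the origin such that every vector $y$ of the block is within $q\|y\|$ of one of them. Let $\mathcal E_d$ consist of the direct sums of at most $m$ whole blocks and one selected line from each other block. The bounds on cardinality and dimension follow.

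Put $\omega(\tau)=(\min\{\tau,1,L+1-\tau\})_+$. For a large integer $M$, a block number $b\in\{1,\dots,L\}$ and $j\in\mathbf Z^m$, define
$$\omega_{b,j}(p)=\prod_{i=1}^m\omega(Mp_i-b-j_iL).$$
For fixed $b$ these functions form a continuous partition of unity on $\Delta$. Exactly one of them is nonzero at $p$, unless $\lfloor Mp_i\rfloor\equiv b\pmod L$ for some $i$. For each $p$, this exception concerns at most $m$ blocks.

Take $M$ so large that $\xi$ varies by at most $\eta'=\eta/(2\sqrt L)$ on each support, and let $\xi_b$ be the component of $\xi$ in block $b$. Approximating $\xi_b$ at one point of each nonempty support gives a vector $y_{b,j}$ on a selected line such that
$$\|y_{b,j}-\xi_b(p)\|\le q\|\xi_b(p)\|+2\eta'\quad\text{whenever }\omega_{b,j}(p)>0.$$
Let $U$ have the components $U_b=\sum_j\omega_{b,j}y_{b,j}$. Each value of $U$ lies in a member of $\mathcal E_d$. The estimate follows from convexity of the norm and Minkowski's inequality. □

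## 3. Main results

We first determine which targets are attainable on an arbitrary bounded set. We then estimate the cost of passing the threshold in finite dimension.

**Theorem 3.1.** *Let $C$ be a nonempty bounded closed convex subset of $H$, let $m\ge1$, and let $\boldsymbol\mu\in[0,\infty)^m$. Let $\mathcal U$ be the set of $\boldsymbol\varepsilon\in(0,\infty)^m$ that satisfy the following conditions:*

(1) *$\varepsilon_i>\Theta_C(\mu_i)$ for every $i$;*

(2) *for each pair $i\ne j$ there is $s\in\mathbf R$ with $\varepsilon_i>\psi_{\mu_i}(s,\chi)$ and $\varepsilon_j>\psi_{\mu_j}(-s,\chi)$.*

*Then every target in $\mathcal U$ is attainable, and every target outside the closure of $\mathcal U$ is out of reach.*

*Proof.* Write $\phi_i=\phi_{\mu_i}$, $\psi_i=\psi_{\mu_i}$ and $\bar\mu=\max_i\mu_i$.

Let $\boldsymbol\varepsilon\in\mathcal U$. We first show that, after renumbering, there is $s\ge0$ with
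$$\varepsilon_1>\psi_1(s,\chi),\qquad\varepsilon_j>\psi_j(-s,\chi)\quad(j\ge2).\tag{3.1}$$
If $m=1$, take $s=D+1$ and use (1). If $\varepsilon_i>\psi_i(0,\chi)$ for all $i$, take $s=0$. Otherwise we may assume $\varepsilon_1\le\psi_1(0,\chi)$. The numbers given by (2) for the pairs $(1,j)$ are then positive, and the least of them satisfies (3.1) by Lemma 2.5.

Let $\kappa>0$ be the smallest of $\varepsilon_1-\Theta_C(\mu_1)$ and the margins in (3.1). Choose $\eta>0$ with
$$3\eta+\sqrt{2\bar\mu\eta}+2\sqrt{\eta(D+\bar\mu)}\le\kappa.\tag{3.2}$$

**Claim.** *There are integers $N_0,k_0$, independent of the system, with the following property. Given $c\in C$ and $0\le\rho\le\chi+\eta$, at most $N_0$ evaluations produce either an $\boldsymbol\varepsilon$-solution, or at most $k_0$ balls of squared radius at most $\rho^2-\eta^2/16$ that cover all $\boldsymbol\mu$-solutions in $B(c,\rho)$.*

A ball with negative squared radius is understood to be empty.

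*Case 1: $\rho>\chi_C(\operatorname{dep}(c)+\eta)+\eta$.* No evaluation is needed. Take $\nu$ from (2.1), with $\eta/4$ in place of $\eta$. Let $t$ be a multiple of $\eta/2$ in $[\operatorname{dep}(c)+\eta/2,\operatorname{dep}(c)+\eta]$.

The points $z\in C$ with $\langle z-c,\nu\rangle\ge-\eta/4$ lie in $C(\nu,t)$. This cap is covered by $k$ balls of radius $\chi_C(t)+\eta/2<\rho-\eta/2$. The integer $k$ can be taken independent of $c$, since only finitely many values of $t$ occur. As $\rho>\eta$, these balls are small enough. By (2.2), the other points of $C\cap B(c,\rho)$ lie in one ball of squared radius $\rho^2-\eta^2/16$.

*Case 2: $\rho\le\chi_C(\operatorname{dep}(c)+\eta)+\eta$.* Put $\sigma=\min\{s,\operatorname{dep}(c)\}$. Lemma 2.5 gives
$$\begin{aligned}\psi_1(\sigma,\rho)&\le\varepsilon_1-\kappa+2\eta+\sqrt{2\bar\mu\eta},\\ \psi_j(-\sigma,\rho)&\le\varepsilon_j-\kappa+\sqrt{2\bar\mu\eta}\qquad(j\ge2).\end{aligned}\tag{3.3}$$
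When $\sigma=\operatorname{dep}(c)$, the first line follows from the definition of $\Theta_C(\mu_1)$ at $t=\sigma+\eta$. The other instances follow from (3.1) and $\rho\le\chi+\eta$.

Translate so that $c=0$, and put $B=B(0,\sigma)\subset C$. By Lemma 2.2, at most $2D/\eta+2$ evaluations give a point $x\in B$ with
$$\|x-P_BS_1x\|\le\eta,$$
together with all the values $S_ix$. Suppose that some $\boldsymbol\mu$-solution $z$ with $\|z\|\le\rho$ satisfies
$$\langle z,v\rangle\le\eta\|v\|\quad\text{for all }v\in\{-x,\,S_1x-x,\dots,S_mx-x\}.\tag{3.4}$$
Then $\|x-z\|\le\sqrt{\sigma^2+\rho^2}+\eta$. We also have $\|S_ix-z\|\le\|x-z\|+\mu_i$, and hence $\|S_ix-x\|\le2D+\mu_i$. Squaring the bound on $\|S_ix-z\|$, we obtain
$$\begin{aligned}\|S_ix\|^2&\le\|x\|^2+2\langle S_ix-x,z\rangle+2\mu_i\|x-z\|+\mu_i^2\\&\le\phi_i(\sigma,\rho)^2+4\eta(D+\bar\mu).\end{aligned}$$
Together with (3.2) and (3.3), this yields
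$$\|x-S_1x\|\le\eta+(\|S_1x\|-\sigma)_+\le\eta+\psi_1(\sigma,\rho)+2\sqrt{\eta(D+\bar\mu)}\le\varepsilon_1$$
and, for $j\ge2$,
$$\|x-S_jx\|\le\sigma+\|S_jx\|\le\psi_j(-\sigma,\rho)+2\sqrt{\eta(D+\bar\mu)}\le\varepsilon_j.$$
So either $x$ is an $\boldsymbol\varepsilon$-solution, or every $\boldsymbol\mu$-solution in $B(0,\rho)$ violates (3.4). In the second event, (2.2) places all of them in at most $m+1$ known balls of squared radius $\rho^2-\eta^2$. This proves the Claim.

The method begins with a finite cover of $C$ by balls of radius $\chi+\eta$. In each round it replaces the center of every ball by its projection onto $C$, which loses no point of $C$, and then applies the Claim to every ball. Until an $\boldsymbol\varepsilon$-solution appears, the current balls cover all $\boldsymbol\mu$-solutions. After more than $16(\chi+\eta)^2/\eta^2$ rounds no ball would remain. Hence the method succeeds on every $\boldsymbol\mu$-consistent system, and its number of evaluations is bounded independently of the system.

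We turn to the second assertion. Let $\boldsymbol\varepsilon\notin\overline{\mathcal U}$. In the systems below, all unspecified mappings are the identity.

If $\varepsilon_i<\mu_i$ for some $i$, let $S_i$ be a translation of length $\mu_i$. This system is $\boldsymbol\mu$-consistent and has no $\boldsymbol\varepsilon$-solution. We may therefore assume $\varepsilon_i\ge\mu_i$ for all $i$.

For some $\eta>0$, the vector $(\varepsilon_i+\eta)_i$ violates (1) or (2). If it violates (1), then
$$\varepsilon_i<\Theta_C(\mu_i)\quad\text{for some }i.\tag{3.5}$$
If it violates (2) for the pair $i,j$, then the closed sets
$$\{s:\psi_i(s,\chi)\ge\varepsilon_i+\eta\},\qquad\{s:\psi_j(-s,\chi)\ge\varepsilon_j+\eta\}$$
cover $\mathbf R$. Both are nonempty, because $\psi_\mu(t,\chi)\ge-2t$. They therefore meet, and for some $s$,
$$\varepsilon_i<\psi_i(s,\chi),\qquad\varepsilon_j<\psi_j(-s,\chi).\tag{3.6}$$

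Assume (3.5), and choose $t>0$ with $\varepsilon_i<\psi_i(t,\chi_C(t))$. Since $\psi_i(t,0)=\mu_i\le\varepsilon_i$, there are $0<h<h'<\chi_C(t)$ with $g=\psi_i(t,h)>\varepsilon_i$. Given $M$, take $\nu,z_l,e_l$ from Lemma 2.6(i), and put $\ell=\sup_{x\in C}\langle x,\nu\rangle$.

The mapping $G_i=G_{\nu,\ell,g}$ moves every point of $C$ by $g$. Since $\ell-\langle z_l,\nu\rangle\le t$, Lemmas 2.5 and 2.8 give a nonexpansive $S_i^l$ with $\|z_l-S_i^lz_l\|\le\mu_i$ that equals $G_i$ wherever $\langle z_l-x,e_l\rangle\ge h$. By (2.3), Lemma 2.7 applies with $K$ independent of $M$. Letting $M\to\infty$ shows that $\boldsymbol\varepsilon$ is out of reach.

Assume (3.6). One of $s,-s$ is nonnegative, so Lemma 2.5 shows that $\chi>0$. Choose $0<h<h'<\chi$ and $\eta'>0$ with
$$g_i=\psi_i(s+\eta',h)>\varepsilon_i,\qquad g_j=\psi_j(-s+\eta',h)>\varepsilon_j.$$
Fix a unit vector $\nu$ and take $z_l,e_l$ from Lemma 2.6(ii). After passing to a subsequence, there is $\ell$ such that $|\ell-\langle z_l,\nu\rangle-s|\le\eta'$ for all $l$. Put
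$$G_i=G_{\nu,\ell,g_i},\qquad G_j=G_{-\nu,-\ell,g_j}.$$
If $\langle x,\nu\rangle\le\ell$, then $G_i$ moves $x$ by $g_i$. Otherwise $G_j$ moves $x$ by $g_j$. So this system has no $\boldsymbol\varepsilon$-solution. Lemma 2.8, applied to both mappings, gives a system $S^l$ with the $\boldsymbol\mu$-solution $z_l$ that agrees with it wherever $\langle z_l-x,e_l\rangle\ge h$. Again (2.3) and Lemma 2.7 show that $\boldsymbol\varepsilon$ is out of reach. □

**Corollary 3.2.** *Let all tolerances equal $\mu$ and all targets equal $\varepsilon$. Then $\varepsilon$ is attainable above, and out of reach below, the threshold*
$$\Theta_C(\mu)\quad\text{if }m=1,\qquad\sqrt{2\chi\mu+\mu^2}\quad\text{if }m\ge2.$$

*Proof.* By Lemma 2.5, for every $s$,
$$\Theta_C(\mu)\le\psi_\mu(0,\chi)=\sqrt{2\chi\mu+\mu^2}\le\max\{\psi_\mu(s,\chi),\psi_\mu(-s,\chi)\}.$$
Now apply Theorem 3.1. □

In finite dimension every $\varepsilon>\mu$ is attainable. On Euclidean balls the threshold survives as the point where the cost becomes exponential in the dimension.

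**Theorem 3.3.** *Fix $m\ge2$ and $0<\mu<\varepsilon$, and put $\theta=\sqrt{2\mu+\mu^2}$. Let $C$ be the unit ball of $H=\mathbf R^d$, $d\ge2$, and let all tolerances equal $\mu$ and all targets equal $\varepsilon$.*

(i) *If $\varepsilon>\theta$, a number of evaluations independent of $d$ suffices.*

(ii) *If $\varepsilon<\theta$, a randomized method that succeeds with probability at least $1/2$ on every $\boldsymbol\mu$-consistent system needs at least $\frac12(\theta/\varepsilon)^{d-1}$ evaluations.*

(iii) *If $\varepsilon<\theta$, a deterministic method succeeds on every such system with at most $(\theta/(\varepsilon-\mu))^de^{o(d)}$ evaluations.*

*Proof.* (i) Regard $\mathbf R^d$ as a subspace of $\ell_2$, with orthogonal projection $P$. Apply Corollary 3.2 to the mappings $S_iP$ on the unit ball of $\ell_2$, and note that $\|Px-S_iPx\|\le\|x-S_iPx\|$.

(ii) Let $\varepsilon<g<\theta$ and write $x=(y,\tau)\in\mathbf R^{d-1}\times\mathbf R$. For $\zeta$ in the unit ball of $\mathbf R^{d-1}$, let $S_1,S_2$ be the two mappings
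$$x\mapsto\left(\frac y{1+\mu},\ \pm\min\left\{g,\ \frac{\theta(\mu+\|y-\zeta\|)}{1+\mu}\right\}\right),$$
and let the other $S_i$ be the identity. Since $1+\theta^2=(1+\mu)^2$, these mappings are nonexpansive and $(\zeta,0)$ is a $\boldsymbol\mu$-solution.

If $\|y-\zeta\|\ge g/\theta$, the minimum equals $g$. The values at $x$ then do not depend on $\zeta$, and $x$ is not an $\boldsymbol\varepsilon$-solution because $\|S_1x-S_2x\|=2g$. Choose $\zeta$ uniformly at random and argue as in Lemma 2.7. The average success probability is at most $N(g/\theta)^{d-1}$. Now let $g\downarrow\varepsilon$.

(iii) For $p\in\Delta$ and $u\in\mathbf R^d$, let $x(p,u)$ be the fixed point of the contraction
$$x\mapsto P_C\left(\frac\mu{1+\mu}\,u+\frac1{1+\mu}\sum_ip_iS_ix\right)\tag{3.7}$$
of $C$. In a $\boldsymbol\mu$-consistent system $\|S_ix\|\le3+\mu$ on $C$, and therefore
$$\|x(p,u)-x(p',u')\|\le\|u-u'\|+\frac{3+\mu}\mu\sum_i|p_i-p_i'|.\tag{3.8}$$

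Let $z$ be a $\boldsymbol\mu$-solution. Put $w_i=S_iz-z$ and $\xi(p)=z-\mu^{-1}\sum_ip_iw_i$, so that $\|\xi(p)\|\le2$. Write $x=x(p,u)$ and $v_i=S_ix-x$. Nonexpansiveness and the characterization of $P_C$ give
$$\|v_i-w_i\|^2\le-2\langle v_i-w_i,x-z\rangle,\qquad\Big\langle\mu(u-x)+\sum_ip_iv_i,\ x-z\Big\rangle\ge0.$$
Combining these inequalities, we get
$$\sum_ip_i\|v_i-w_i\|^2\le2\mu\langle u-\xi(p),x-z\rangle-2\mu\|x-z\|^2\le\frac\mu2\|u-\xi(p)\|^2.\tag{3.9}$$

Put $q=(\varepsilon-\mu)/\theta\in(0,1)$. Since $\sqrt{2\mu}<\theta$, there is $\eta\in(0,1]$, independent of $d$, with
$$\kappa=\sqrt{\mu/2}\,(2q+\eta)<\varepsilon-\mu.$$
Take $U$ from Lemma 2.9, and let $\Delta_i$ be the set of $p$ for which $\|v_i-w_i\|\le\kappa$ at $x=x(p,U(p))$. These sets are closed by (3.8). By (3.9), each $p$ lies in some $\Delta_i$ with $p_i>0$. Lemma 2.3 gives a point $p^*$ common to all of them.

Put $u^*=U(p^*)$. All $m$ residuals at $x(p^*,u^*)$ are at most $\mu+\kappa<\varepsilon$. Moreover, $u^*\in E\cap B(0,5)$ for some $E\in\mathcal E_d$.

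The method lets $p$ run through an $\eta'$-net of $\Delta$, and $u$ through $\eta'$-nets of all the sets $E\cap B(0,5)$, $E\in\mathcal E_d$. For each pair it approximates $x(p,u)$ within $\eta'$ by iterating (3.7), and evaluates the system there. Residuals are $2$-Lipschitz, so by (3.8) the method succeeds for a sufficiently small $\eta'$ depending only on $m,\mu,\varepsilon$.

The number of evaluations for one pair is independent of $d$. Each net of anchors can be chosen with at most $(1+10/\eta')^{\dim E}=e^{o(d)}$ points. The total is thus at most $q^{-d}e^{o(d)}$. □

**Remark 3.4.** For $\varepsilon=\theta/K$ with $K>1$ fixed, both bases in Theorem 3.3 tend to $K$ as $\mu\to0$. For fixed $\mu$ we have not determined the exact base. In Theorem 3.1 we leave the boundary of $\mathcal U$ undecided and do not optimize the number of evaluations.

## 4. Applications

We return to the three problems of [19]. Fix $\alpha,r>0$, and for $x\in C$ put
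$$\operatorname{res}(x)=\max\{\|x-Sx\|,\ \|x-P_C(x-2\alpha Ax)\|,\ 2\|x-T_rx\|\}.$$
This function vanishes exactly on $\Omega$. An evaluation now returns $Sx$, $Ax$ and $T_rx$.

**Theorem 4.1.** *Let $C$ be a nonempty bounded closed convex subset of $H$, let $\mu>0$, and put $\theta=\sqrt{2\chi\mu+\mu^2}$. Consider all triples of a nonexpansive $S:C\to H$, an $\alpha$-inverse-strongly monotone $A:C\to H$ and a bifunction $F$ as in Section 2 such that $\operatorname{res}(z)\le\mu$ for some $z\in C$. The target $\operatorname{res}(x)\le\varepsilon$ is attainable if $\varepsilon>\theta$. It is out of reach if $0<\varepsilon<\theta-2\mu$, even when $F=0$.*

*Proof.* For the first assertion, apply Corollary 3.2 to the nonexpansive mappings $S$, $P_C(I-2\alpha A)$ and $2T_r-I$.

For the second, take $F=0$. If $\varepsilon<\mu$, let $A=0$ and let $S$ be a translation of length $\mu$. Otherwise $g=\theta-2\mu>\varepsilon\ge\mu$, and so $\chi>4\mu$.

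Lemma 2.6(iii) gives $h>\chi-2\mu$ and points $z_l=c+he_l+o(1)$ in $C$. From $(g+2\mu)^2=2\chi\mu+\mu^2$ we obtain
$$g^2<2\mu(h-2g)+\mu^2.$$
Hence $h_1=h-2g$ is positive, and there is $\rho\in(0,h_1)$ with $\sqrt{h_1^2+g^2}<\rho+\mu$.

Since $\|z_l-z_{l+1}\|\to\sqrt2h$, there are $y_1,y_2\in C$ with $\|y_1-y_2\|=h$. With $\lambda=2g/h\in(0,1)$, define points of $C$ by
$$q_i=(1-\lambda)c+\lambda y_i,\qquad z_l'=(1-\lambda)z_l+\lambda\frac{y_1+y_2}2.$$
Then
$$\|q_1-q_2\|=2g,\qquad\|z_l'-q_i\|\to\sqrt{h_1^2+g^2},\qquad\langle z_l',e_l\rangle\to h_1.$$
For large $l$ and $i=1,2$, the formula
$$S_i^lx=q_i+(\rho-\|x-z_l'\|)_+\frac{z_l'-q_i}{\|z_l'-q_i\|}$$
therefore defines a nonexpansive self-mapping of $C$ that moves $z_l'$ by less than $\mu$.

The constant mappings $q_1,q_2$ have no common $\varepsilon$-solution. By (2.3), at each point only boundedly many of the pairs $(S_1^l,S_2^l)$ differ from them. Put $S=S_1^l$ and $A=(I-S_2^l)/(2\alpha)$. Then $A$ is $\alpha$-inverse-strongly monotone and $P_C(I-2\alpha A)=S_2^l$. Lemma 2.7 completes the proof. □

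Next we evaluate the threshold for one mapping. For $R,\mu>0$, let $g_R(\mu)$ be the positive root of
$$g^3=\mu^2(R+g).$$
It increases with $R$, exceeds $\mu$, and is asymptotic to $(R\mu^2)^{1/3}$ as $\mu\to0$.

**Theorem 4.2.** *Let $C$ be a nonempty bounded closed convex subset of $H$, and let $\mu>0$.*

(i) *If $C$ is compact, then $\Theta_C(\mu)=\mu$.*

(ii) *If $C$ has empty interior, then $\Theta_C(\mu)=\sqrt{2\chi\mu+\mu^2}$.*

(iii) *If $\dim H=\infty$ and $C$ contains a ball of radius $R>0$, then $\Theta_C(\mu)\ge g_R(\mu)$. Equality holds when $C$ is that ball.*

*In particular, $\Theta_C(\mu)=o(\mu^{2/3})$ as $\mu\to0$ only if $C$ is compact.*

*Proof.* In (i) we have $\chi_C=0$, and Lemma 2.5 applies.

Suppose that $z_l\in C$, $z_l\rightharpoonup c$ and $\|z_l-c\|\to h$. Then $\liminf\|z_l-y\|\ge h$ for every $y$, so no tail of the sequence is covered by finitely many balls of radius less than $h$. By (2.1), for each $t>\operatorname{dep}(c)$ some cap of depth $t$ contains a tail. Hence
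$$\Theta_C(\mu)\ge\psi_\mu(\operatorname{dep}(c),h).\tag{4.1}$$

In (ii) every point has depth zero. If $\chi>0$, the assertion follows from (4.1), Lemma 2.6(iii) and $\Theta_C(\mu)\le\psi_\mu(0,\chi)$. If $\chi=0$, it follows from (i).

In (iii) let the ball be centered at $0$, and increase $R$ to $\operatorname{dep}(0)$. Let $0<t\le R$ and $h=\sqrt{2Rt-t^2}$. Given $\eta>0$, take $y\notin C$ with $\|y\|<R+\eta$, and put $c=(R-t)y/\|y\|$. Then $\operatorname{dep}(c)\le t+\eta$, and $c+he_l\in C$ for any orthonormal sequence $e_l\perp y$. Letting $\eta\to0$ in (4.1) gives $\Theta_C(\mu)\ge\psi_\mu(t,h)$.

With $\delta=\sqrt{2Rt}$, the number $g=\psi_\mu(t,h)$ is the positive solution of
$$g^2+g\delta^2/R=2\mu\delta+\mu^2.\tag{4.2}$$
For $\delta=R\mu/g_R(\mu)<R$, this solution is $g_R(\mu)$. This proves the lower bound.

Conversely, let $g>0$ and $\delta\ge0$ satisfy (4.2) with "$\le$" in place of "$=$". Then
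$$g^2-\mu^2\le2\mu\delta-g\delta^2/R\le R\mu^2/g,\quad\text{and hence}\quad g\le g_R(\mu).\tag{4.3}$$
If $C$ is the ball, each cap of depth $t\le R$ lies in one ball of radius $\sqrt{2Rt-t^2}$, and depths $t>R$ contribute at most $\psi_\mu(R,R)$. So (4.3) gives $\Theta_C(\mu)\le g_R(\mu)$. □

**Theorem 4.3.** *Let $C=B(0,R)$, and let $S:C\to H$ be nonexpansive with $\|z-Sz\|\le\mu$ for some $z\in C$, where $R,\mu>0$. Let $\{u_n\}$ be generated by (1.1) with $F=0$, $A=0$ and weights satisfying (1.2). Then $\{u_n\}$ converges strongly to a point $p\in C$ with $\|p-Sp\|\le g_R(\mu)$. If $\dim H=\infty$, every smaller target is out of reach.*

*Proof.* Here $u_n=P_Cx_n$. The nonexpansive mapping $SP_C:H\to H$ has bounded range, and hence a fixed point. Apply the convergence theorem of [19] recalled in Section 1, with $H$ in place of $C$ and $SP_C$ in place of $S$. It gives $x_n\to x^*=SP_Cx^*$. Thus $u_n\to p=P_Cx^*$ and $p=P_CSp$.

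If $g=\|p-Sp\|>0$, then $\|p\|=R$ and $Sp=p+gp/R$. Put $\delta=\|p-z\|$. Since $2\langle p,p-z\rangle\ge\delta^2$, we have
$$\delta^2+g\delta^2/R+g^2\le\|Sp-z\|^2\le(\delta+\mu)^2.$$
Now (4.3) gives $g\le g_R(\mu)$. The last assertion follows from Corollary 3.2 and Theorem 4.2. □

**Remark 4.4.** On other sets the limit of (1.1) can be far from the threshold. Let $C=[0,1]\times\{0\}\subset\mathbf R^2$, $\theta=\sqrt{2\mu+\mu^2}$ and
$$S(\tau,0)=\Big(\frac\tau{1+\mu},\ \theta-\frac{\theta\tau}{1+\mu}\Big).$$
This isometry moves $(1,0)$ by $\mu$, and $\Theta_C(\mu)=\mu$. However, the only fixed point of $P_CS$ is the origin. With $F=0$ and $A=0$, the sequence $\{u_n\}$ therefore converges to a point whose residual is $\theta$.
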